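\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Completely Positive Ternary Tensors]
{Completely Positive Ternary Tensors and Sixth-Order Approximation by Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For binary tensors, complete positivity is equivalent to two linear matrix inequalities. The four corresponding inequalities for ternary tensors are only necessary. We determine how far they are from being sufficient. A ternary tensor of order $d$ that satisfies them is within relative $\ell_1$-distance $O(d^{-3})$ of a completely positive tensor, and the exponent is optimal. The same sharp rate holds for the distance from symmetric $d$-qubit states with positive partial transpose to separable symmetric states. We also show that the sum of squares hierarchy for ternary forms has worst-case error of order exactly $r^{-6}$ at level $r$, improving the known bound $O(r^{-4})$. The main step is a stable form of Hilbert's theorem on ternary quartics.
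\end{abstract}

\maketitle

\section{Introduction}

Write $\mathrm{S}^d(\R^n)$ for the space of real symmetric tensors of order $d$ and dimension $n$. An entry $\mA_{i_1\ldots i_d}$ depends only on the vector $\alpha\in\mathbb N^n$ that counts how often each index occurs, and we denote it by $a_\alpha$. The tensor is \emph{completely positive} (CP) if
\[
\mA=v_1^{\otimes d}+\cdots+v_m^{\otimes d}\qquad\text{with } v_1,\ldots,v_m\in\R^n_+ .
\]
For $I\subseteq\{1,\ldots,n\}$ with $|I|\le d$ and $|I|\equiv d \pmod 2$, let $e_I$ be the indicator vector of $I$. Every CP tensor satisfies
\begin{equation}\label{LMI}
H_I(\mA):=\big(a_{\beta+\gamma+e_I}\big)_{|\beta|=|\gamma|=(d-|I|)/2}\ \succeq\ 0 .
\end{equation}
For $n=2$ these are two linear matrix inequalities. Fan, Nie and Zhou \cite{FNZ}, using the univariate moment problem \cite{CF}, showed that two inequalities congruent to them characterize complete positivity. They used this to compute cp-decompositions and nearest cp-approximations, and asked what survives in higher dimension.

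For \emph{ternary} tensors ($n=3$, $d\ge3$), \eqref{LMI} consists of four inequalities, and they are never sufficient \cite{GNP}. Let $\mK_d\subset \mathrm S^d(\R^3)$ be the cone that they define. We measure tensors by $\|\mA\|_1$, the sum of the absolute values of all $3^d$ entries. The \emph{marginal} $\mA^{(k)}\in\mathrm S^k(\R^3)$ is obtained by summing over the last $d-k$ indices. If $\|\mA\|_1=1$, a tensor in $\mK_d$ is the law of an exchangeable sequence, and a CP tensor is a mixture of i.i.d.\ laws.

Two other problems have the same structure. The first is to bound the minimum of a form on the unit sphere by sums of squares (SOS) of degree $2r$. Reznick \cite{Rez95} proved that the error is $O(r^{-1})$, and Fang and Fawzi \cite{FF} improved this to $O(r^{-2})$. The best bound known to us is the recent $O(r^{-4})$ of Blomenhofer et al.\ \cite{BGH}. On the two-dimensional sphere every nonnegative polynomial is SOS, by a theorem of Scheiderer \cite{Sch}, but that theorem gives no degree bound.

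The second problem is the positive partial transpose (PPT) test for symmetric states of $d$ qubits. The test is exact for diagonal symmetric states \cite{Yu}, which correspond to binary tensors. It is not exact in general, already for $d=4$ \cite{Tura}. The finite de Finetti theorems \cite{DF,CKMR} approximate a marginal of order $k$ with error $O(k/d)$. Under the PPT condition the error for fixed marginals is $O(d^{-2})$ \cite{NOP}, and a bound $O(d^{-4})$ for two-body marginals appears in \cite{PPT}.

How far can a tensor in $\mK_d$ be from the CP cone, and what are the exact rates in the two related problems? We prove the following, with absolute constants.
\begin{itemize}
\item[(1)] Every $\mA\in\mK_d$ is within $Cd^{-3}\|\mA\|_1$ of a CP tensor. No index has to be summed out. More generally, for $6\le k\le d$, the worst-case relative distance from $\mA^{(k)}$ to the CP cone has order exactly $k^3/d^6$ (Theorem~\ref{thm:main}, Example~\ref{ex:tensor}).
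\item[(2)] The same order $k^3/d^6$ is exact for the trace distance from marginals of symmetric PPT states of $d$ qubits to separable symmetric states (Theorem~\ref{thm:main}, Example~\ref{ex:qubit}).
\item[(3)] For ternary forms of any fixed even degree at least six, the worst-case error of the SOS hierarchy has order exactly $r^{-6}$ (Theorem~\ref{thm:sphere}, Example~\ref{ex:form}).
\end{itemize}
All three upper bounds rest on Theorem~\ref{thm:sextic}. It says that for every nonnegative $f\in\R[x,y]$ of degree at most six, with sextic part $f_6$,
\[
f+C\|f_6\|(1+x^2+y^2)^K\quad\text{is SOS},
\]
where $C$ and $K$ are absolute constants. For $f_6=0$ this is Hilbert's theorem. The point is that the correction does not depend on the terms of degree at most five, however large they are. Other ways of making a polynomial SOS by adding terms are studied in \cite{Las,CZ}.

Several ingredients of the proofs come from elsewhere. Rescaling by the largest normalized Taylor coefficient is the device of Fefferman and Phong \cite{FP}. The normal form $y^4+ay^2+by+c$ and its cubic resolvent are used in \cite{PS}. Averaging against squared kernels is the method of \cite{Rez95,FF}, and lower bounds by rescaling a form that is not SOS go back to \cite{Rez05}.

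Section~\ref{sc:pre} collects preliminaries. Section~\ref{sc:sextic} proves the theorem on sextics. Section~\ref{sc:approx} derives the upper bounds, and Section~\ref{sc:ex} gives examples that attain them. Section~\ref{sc:con} lists what remains open.

\section{Preliminaries}\label{sc:pre}

For a polynomial $f$, let $f_j$ be its homogeneous part of degree $j$ and $\|f\|$ the Euclidean norm of its coefficients. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Some basic results for sums of squares}

\begin{theorem}\label{thm:classical}
\begin{itemize}
\item[(i)] {\rm(\cite{Hil})} A nonnegative polynomial of degree at most four in two variables is SOS.
\item[(ii)] {\rm(\cite{CLR})} A symmetric matrix over $\R[x]$ that is positive semidefinite for all real $x$ equals $B^TB$ for some matrix $B$ over $\R[x]$.
\end{itemize}
\end{theorem}

The sums of squares of elements of a finite-dimensional space of polynomials form a closed cone. Since $(1+x^2+y^2)^K$ has a positive definite Gram matrix,
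\begin{equation}\label{dominate}
C_K\|g\|(1+x^2+y^2)^K+g\quad\text{is SOS whenever }\deg g\le 2K .
\end{equation}

We use Weierstrass preparation for sequences. Let nonnegative real polynomials $F$ of bounded degree converge to $F_\infty$, and let $F_\infty(0,y)$ vanish to order $m$ at $y=0$. On a fixed complex polydisc we eventually have $F=UW$, where $U$ has no zeros and $W$ is monic of degree $m$ in $y$. Both factors are real analytic and converge. Moreover, $U>0$ at real points, and $W\ge0$ for small real $x$ and \emph{all} real $y$.

If $m=2$, then $W=(y-\varphi(x))^2+g(x)$ with $g\ge0$. Suppose in addition that the origin is an isolated real zero of $F_\infty$. Preparing $g$ and factoring its Weierstrass polynomial gives
\begin{equation}\label{double}
C^{-1}F\le (y-\varphi(x))^2+|A(x)|^2\le CF
\end{equation}
near the origin, where $A\in\C[x]$ is monic and converges to some power $x^k$. Hence a polynomial $q$ of bounded degree and norm satisfies $q^2\le CF$ near the origin if $\operatorname{Re}A$ divides $q(x,\varphi(x))$. This divisibility consists of $k$ linear conditions on $q$. They converge to the conditions $q(x,\varphi_\infty(x))=O(x^k)$.

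\subsection{Polynomials on the sphere}

Let $\Sp\subset\R^3$ be the unit sphere with its invariant probability measure, and let $\theta=\theta(p,z)$ be the geodesic distance. Let $\mP_r$ be the space of polynomial functions of degree at most $r$ on $\Sp$, and $\Sigma_r$ the closed cone of sums of squares of elements of $\mP_r$. Bernstein's inequality states that $\|f\|_{C^j}\le C_jr^j\|f\|_\infty$ for $f\in\mP_r$, $r\ge1$. The Fej\'er kernel
\[
\phi_j(\cos\theta)=\Big(\frac{\sin((j+1)\theta/2)}{(j+1)\sin(\theta/2)}\Big)^2
\]
is a polynomial of degree $j$. It is at most $C(1+j\theta)^{-2}$, and at least $1/2$ for $\theta\le1/(j+1)$. Given $N$ and $s\ge1$, normalizing $\phi_j^{N+1}$ with $j=\lfloor s/(N+1)\rfloor$ gives a polynomial $\psi$ of degree at most $s$ with
\begin{equation}\label{kernel}
\int\psi(p\cdot z)^2\,dp=1,\qquad \int\psi(p\cdot z)^2(1+s\theta)^{N}\,dp\le C_N .
\end{equation}

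\begin{lemma}\label{lem:sup}
There is $c_0\in(0,1)$ such that $2\|g\|_\infty+g\in\Sigma_s$ for all $g\in\mP_m$ with $m\le c_0s$.
\end{lemma}

\begin{proof}
The operator $Tg(z)=\int\psi(p\cdot z)^2g(p)\,dp$ fixes constants and maps nonnegative functions into $\Sigma_s$. It commutes with rotations, so it preserves $\mP_m$. By \eqref{kernel} and Bernstein's inequality, $\|Tg-g\|_\infty\le C(m/s)\|g\|_\infty$ on $\mP_m$. For small $c_0$ we get $\|T^{-1}g\|_\infty\le2\|g\|_\infty$. Now apply $T$ to $2\|g\|_\infty+T^{-1}g\ge0$.
\end{proof}

A \emph{pseudo-expectation of degree $D$} is a linear functional $L$ on $\mP_D$ with $L(1)=1$ such that
\[
L(q^2)\ge0\quad(2\deg q\le D),\qquad L\big((1+e\cdot z)q^2\big)\ge0\quad(2\deg q<D,\ e\in\Sp).
\]
For even $D$ the second condition follows from the first, because $1+e\cdot z=|z+e|^2/2$.

\begin{lemma}\label{lem:harm}
If $L$ is a pseudo-expectation of degree $D$ and $Y$ is a spherical harmonic of degree $\ell\le D$, then $|L(Y)|\le2(2\ell+1)\|Y\|_{L^2}$.
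\end{lemma}

\begin{proof}
Extend $L$ complex linearly. Put $h=(z_1+iz_2)^\ell$, $j=\lfloor\ell/2\rfloor$ and $q=(z_1+iz_2)^j$. Since $1-|q|^2=z_3^2\sum_{t<j}(z_1^2+z_2^2)^t\in\Sigma_j$, we have $L(|q|^2)\le1$. By Cauchy--Schwarz, $|L(q^2)|\le1$, and if $\ell$ is odd then also $|L(z_1q^2)|,|L(z_2q^2)|\le1$. So $|L(h)|\le2$, and the same holds for every rotation of $h$.

Let $\kappa$ be the $L^2$-norm of $L$ on the harmonics of degree $\ell$. Averaging over rotations and using Schur orthogonality gives $\kappa^2\|h\|_{L^2}^2\le4(2\ell+1)$. Finally, $\|h\|_{L^2}^2=\int_0^1(1-t^2)^\ell dt\ge1/(\ell+1)$.
\end{proof}

\subsection{Pseudo-expectations, tensors and qubits}\label{sub:dict}

For $\mA\in\mathrm S^d(\R^3)$, define a functional on ternary forms of degree $2d$ by $L_\mA(z^{2\alpha})=a_\alpha$, with value zero on all other monomials. Grouping monomials by the parities of their exponents shows that $\mA\in\mK_d$ if and only if $L_\mA$ is nonnegative on squares. Extend $L_\mA$ to $\mP_{2d}$ by homogenizing even polynomials with powers of $|z|^2$ and sending odd ones to zero.

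If $\mA\in\mK_d$, then its entries are nonnegative, so $L_\mA(1)=\|\mA\|_1$. When this number is $1$, the functional $L_\mA$ is a pseudo-expectation of degree $2d$. For any tensor $\mB$ of order $k\le d$,
\[
\langle\mB,\mA^{(k)}\rangle=L_\mA(f_\mB),\qquad f_\mB(z):=\sum\mB_{i_1\ldots i_k}z_{i_1}^2\cdots z_{i_k}^2 .
\]

The pure states of a qubit are $vv^*=\pi(z):=\frac12(I+z_1\sigma_1+z_2\sigma_2+z_3\sigma_3)$, where $v\in\C^2$ is a unit vector, $z\in\Sp$, and the $\sigma_j$ are the Pauli matrices. A state $\rho$ of $d$ qubits is \emph{symmetric} if it is supported on $\mathrm S^d(\C^2)$. The separable symmetric states are the mixtures of the states $\pi(z)^{\otimes d}$. For a Hermitian operator $M$ on $k$ qubits, put $f_M(z)=\tr(M\pi(z)^{\otimes k})$.

The map $M\mapsto f_M$ is a bijection from the Hermitian operators on $\mathrm S^d(\C^2)$ onto $\mP_d$. So a symmetric state defines a functional $L_\rho$ on $\mP_d$, with $L_\rho(f_M)=\tr(M\rho^{(k)})$, where $\rho^{(k)}$ is the marginal on $k$ qubits. The partial transpose of $\rho$ on $j$ qubits is positive semidefinite if and only if $L_\rho(|g|^2)\ge0$ for all forms $g$ of bidegree $(d-j,j)$ in $(v,\bar v)$. We call $\rho$ \emph{PPT} if this holds for all $j$.

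Elements of $\mP_j$ are forms of bidegree $(j,j)$, and $1+e\cdot z$ is the squared modulus of a linear form in $v$. Hence $L_\rho$ is a pseudo-expectation of degree $d$ when $\rho$ is PPT. Only $j=\lfloor d/2\rfloor$ is needed for this.

A \emph{test function of order $k$} is a function $f_\mB$, where $\mB$ has order $k$ and entries in $[-1,1]$, or a function $f_M$, where $M$ acts on $k$ qubits and has operator norm at most $1$.

\begin{lemma}\label{lem:test}
A test function $f$ of order $k$ satisfies $\|f\|_{C^j}\le C_jk^{j/2}$.
\end{lemma}

\begin{proof}
Let $\zeta\in\C^3$ with $\zeta\cdot\zeta=1$. Then $|f_\mB(\zeta)|\le(\sum|\zeta_i|^2)^k=(1+2|\operatorname{Im}\zeta|^2)^k$. The matrix $\pi(\zeta)$ has rank one and trace norm $(1+|\operatorname{Im}\zeta|^2)^{1/2}$, so $f_M$ obeys the same bound. Thus $|f|\le e^2$ where $|\operatorname{Im}\zeta|\le k^{-1/2}$, and Cauchy's estimates apply.
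\end{proof}

\section{Nonnegative sextics in two variables}\label{sc:sextic}

\begin{theorem}\label{thm:sextic}
There are absolute constants $C$ and $K\ge3$ such that
\[
f+C\|f_6\|(1+x^2+y^2)^K
\]
is SOS for every nonnegative $f\in\R[x,y]$ of degree at most six.
\end{theorem}

The proof is by contradiction, and it works with sequences. Throughout this section we suppress the index of the sequence and pass to subsequences freely. Constants, and quantities called \emph{fixed}, may depend on the sequence but not on the index. A sequence of polynomials is \emph{bounded} if its degrees and coefficients are bounded.

Let $\mM$ be the set of nonnegative polynomials
\[
F=y^4+a(x)y^2+b(x)y+c(x)
\]
of total degree at most six. Put $E_K(x)=\eps^6(1+x^2/\eps^2)^K$.

\begin{pro}\label{pro:monic}
Let $F\in\mM$ be a bounded sequence, and let $\eps\in(0,1]$ be any sequence. Then there are $C,K$ such that $F+CE_K$ is SOS along a subsequence.
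\end{pro}

\begin{proof}[Proof of Theorem~\ref{thm:sextic}, assuming Proposition~\ref{pro:monic}]
If $f_6=0$, then $\deg f\le4$ and Hilbert's theorem applies. So if the theorem fails, there is a sequence with $\|f_6\|=1$ whose $\nu$-th term violates it for $C=K=\nu$. It suffices to find $C,K$ that work along a subsequence. If $f$ is bounded, use \eqref{dominate}. Otherwise put
\[
\eps^{-1}=\max_{j\le5}\|f_j\|^{1/(6-j)}\to\infty,\qquad F(x,y)=\eps^6f(x/\eps,y/\eps).
\]
We must make $F$ SOS by adding $C\eps^6(1+(x^2+y^2)/\eps^2)^K$. By \eqref{dominate}, such a term absorbs any bounded polynomial that vanishes to order six at the origin. It also absorbs any bounded polynomial multiple of $E_{K'}$.

The sequence $F$ converges to a nonnegative $F_\infty$ with a nonzero term of degree at most five. So $F_\infty$ has order $m\in\{0,2,4\}$ at the origin. After a rotation, $F_\infty(0,y)$ has order $m$, and $F=UW$ by preparation. Let a tilde denote the Taylor polynomial of degree five at the origin. It is enough to find a bounded polynomial $P$ with $\tilde P=\tilde W$ such that $P+CE_K$ is SOS. Indeed, we can then multiply by the square of the Taylor polynomial of $\sqrt U$ and absorb the errors.

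For $m=0$, take $P=1$. For $m=2$, write $W=(y-\varphi)^2+g$ and take $P=(y-\tilde\varphi)^2+\tilde g+Cx^6$. Here $\tilde g+Cx^6\ge0$ on $\R$ when $C$ is large.

For $m=4$, choose $Y=y+\varphi(x)$ with $\varphi(0)=0$ so that
\[
W=Y^4+\kappa Y^3+a(x)Y^2+b(x)Y+c(x)
\]
with $\kappa$ independent of $x$. Let $P_0(x,Y)$ be the Taylor polynomial of degree five of the right side, plus $C(x^4Y^2+x^6)$. For large $C$, $P_0$ is nonnegative on $\R^2$. For small $|x|$ this holds because $W\ge0$ and the added term dominates the Taylor remainder. For the other $x$, the added term dominates everything except $Y^4$. So $P_0(x,Y-\kappa/4)\in\mM$, and $P_0+CE_K$ is SOS by the proposition. Take $P=P_0(x,y+\tilde\varphi(x))$.
\end{proof}

The rest of this section proves Proposition~\ref{pro:monic}.

\subsection{Local certificates}

Call a monomial $x^iy^j$ \emph{low} if $2i+3j<12$. Let $\delta\ge\eps$ be the least number for which all low coefficients of $\delta^{-6}F(\delta x,\delta^{3/2}y)$ have modulus at most $1$. Then $\delta$ is bounded, and so is the rescaled sequence. Replacing $F$ by it, and $\eps$ by $\eps/\delta$, does not change the assertion.

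If $\eps$ now stays away from zero, we are done, because $F-(y^2+\frac{a-1}2)^2-(y+\frac b2)^2$ is a bounded polynomial in $x$. Otherwise $\eps\to0$ and some low coefficient has modulus $1$. We may also add $\eps^6+x^6$ to $F$. Thus we assume from now on that
\begin{equation}\label{normal}
\eps\to0,\qquad F\ge\eps^6+x^6,\qquad F\to F_\infty,\qquad F_\infty\text{ has a nonzero low term}.
\end{equation}

Put $\mathbf y=(1,y,y^2)^T$. A \emph{local certificate} for $F$ is an identity
\[
F+Cx^6=\mathbf y^T\Gamma(x)\mathbf y,
\]
where $\Gamma$ is a symmetric polynomial matrix of bounded degree, its coefficients are $O(\eps^{-N})$ for a fixed $N$, and $\Gamma(x)\succeq0$ for $|x|\le\eps^{9/10}$.

\begin{lemma}\label{lem:window}
If $F$ has a local certificate, then $F+CE_K$ is SOS for some $C,K$.
\end{lemma}

\begin{proof}
Let $s(x)$ be the entry of $\Gamma$ that pairs $1$ with $y^2$. Taking a Schur complement gives
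\[
F+Cx^6=(y^2+s)^2+(1,y)\,G(x)\,(1,y)^T,
\]
with $G(x)\succeq0$ for $|x|\le\eps^{9/10}$. Let $h=C\eps^{-2N}(x/\eps^{9/10})^{2k}$, where $2k\ge\deg G$. For large $C$ we have $G+hI\succeq0$ on all of $\R$. By Theorem~\ref{thm:classical}(ii), the polynomial $F+Cx^6-(y^2+s)^2+h(1+y^2)$ is SOS. Adding $(y^2+s-h/2)^2$ shows that
\[
F+Cx^6+h-hs+h^2/4
\]
is SOS. Since $h=C\eps^{k/5-2N}(x/\eps)^{2k}$, a large fixed $k$ makes the added terms at most $CE_K$ on $\R$. A nonnegative polynomial in $x$ is SOS.
\end{proof}

It remains to construct local certificates. Suppose first that $F_\infty(0,y)\ne y^4$. For any $t$, with $s=(a-t)/2$, we have
\begin{equation}\label{gram}
F=(y^2+s)^2+\big[\,ty^2+by+c-s^2\,\big].
\end{equation}
For each real $x$, write $F=((y-p)^2+v^2)((y+p)^2+w^2)$ with $v,w\ge0$. Then
\[
4t(c-s^2)-b^2=-(t+4p^2)\big(t-(v-w)^2\big)\big(t-(v+w)^2\big).
\]
So the bracket in \eqref{gram} is nonnegative in $y$ when $(v-w)^2\le t\le(v+w)^2$. (If $t=0$, then $b=0$ and $c-s^2=4p^2v^2$.) This interval contains the larger critical point of the cubic,
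\[
t(x)=\tfrac13\big(2a+\sqrt{a^2+12c}\,\big).
\]
The radicand vanishes only when the three roots coincide, that is, when $F(x,y)=y^4$. Hence $t$ is analytic and bounded on a fixed disc about $0$. Replace $t$ by $\tilde t+Cx^6$, which is at least $t$ near $0$. This changes $s^2$ by $O(x^6)$, so \eqref{gram} becomes a local certificate.

Now suppose that $F_\infty(0,y)=y^4$. Let $\omega$ be the maximum of $(4-j)/i$ over the monomials $x^iy^j\ne y^4$ of $F_\infty$. Give $x$ weight $\omega$ and $y$ weight $1$. Then
\[
F_0=\lim_{r\to0^+}r^{-4}F_\infty(r^\omega x,ry)
\]
is a nonnegative weighted form of weight four, different from $y^4$. The vertices of its Newton polygon are even, and $\omega>2/3$ by \eqref{normal}. Therefore $\omega\in\{1,2\}$. If $\omega=2$, then $F_0$ is a quadratic form in $(x,y^2)$. If $\omega=1$, it is a binary quartic without an $xy^3$ term. This leaves three cases:
\begin{itemize}
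\item[(A)] $F_0$ is positive away from the origin;
\item[(B)] $F_0=u_0^2$, where $u_0=y^2+\alpha x$ or $u_0=y^2-\alpha^2x^2$, with $\alpha\ne0$;
\item[(C)] $\omega=1$, and $F_0$ is $(y-\alpha x)^2$ times a positive definite quadratic form.
\end{itemize}

\subsection{The case of a definite form}\label{sub:A}

\begin{lemma}\label{lem:division}
In case {\rm(A)}, let $q_1,q_2$ be polynomials of weighted degree at most two that converge to coprime weighted forms of weight two. If $q_1^2+q_2^2\le CF$ on a fixed neighborhood of the origin, then $F$ has a local certificate.
\end{lemma}

\begin{proof}
After taking linear combinations, we may write
\[
q_1=y^2+p(x)y+s(x),\qquad q_2=\beta(x)y+\gamma(x).
\]
Put $q_3=yq_2$ and $\mathbf q=(q_1,q_2,q_3)^T$, and denote limits by bars. For $\omega=2$ we may assume that $\bar q_1=y^2$ and $\bar q_2=x$.

Every weighted form of weight at least five and $y$-degree at most four is a linear combination of products $x^k\bar q_i\bar q_j$ of the same weight, with $k\ge1$ when $i,j\le2$. For $\omega=2$ this is checked on monomials. For $\omega=1$, coprimality shows that the six products of $x,y$ with $\bar q_1^2,\bar q_1\bar q_2,\bar q_2^2$ are a basis of the quintic forms. Only $y\bar q_1^2$ involves $y^5$. Higher weights follow on multiplying by $x$.

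These spanning conditions are open. Descending on the weight, we obtain
\[
F=Q+\mathbf q^TH(x)\mathbf q .
\]
Here $Q$ has weighted degree at most four and converges to $F_0$. The matrix $H$ is symmetric, polynomial and bounded, and its upper left $2\times2$ block vanishes at $x=0$.

Near the origin, $|\mathbf q^TH\mathbf q|\le C(|x|+|y|)(q_1^2+q_2^2)$. So $Q\ge\kappa(q_1^2+q_2^2)$ on a fixed neighborhood, for a fixed $\kappa>0$. After decreasing $\kappa$, this holds on all of $\R^2$, because $F_0$ is definite. By Hilbert's theorem, $Q-\kappa(q_1^2+q_2^2)$ is SOS.

It remains to treat $\kappa(q_1^2+q_2^2)+\mathbf q^TH\mathbf q$. Expanding $q_3^2=(q_1-py-s)q_2^2$ gives the relation
\[
q_3^2-\beta q_1q_3-\gamma q_1q_2+pq_2q_3+sq_2^2=0 .
\]
Write it as $\mathbf q^TJ(x)\mathbf q=0$. Then $J(0)\to\operatorname{diag}(0,0,1)$. So for a large fixed $\Lambda$, the matrix $\operatorname{diag}(\kappa,\kappa,0)+H(x)+\Lambda J(x)$ is positive definite on a fixed interval about $0$. Since each $q_i$ has $y$-degree at most two, this is a local certificate.
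\end{proof}

If $\omega=2$, then $F_\infty$ is comparable to $x^2+y^4$ near the origin. Apply \eqref{double} with $x$ and $y$ exchanged. Then $A\to y^2$ and $\varphi_\infty=O(y^2)$. Let $q_1=\operatorname{Re}A(y)$, and let $q_2$ be $x$ minus the remainder of $\varphi$ on division by $q_1$. Lemma~\ref{lem:division} applies.

Let $\omega=1$. Expand $F=\sum F_{ij}(x_0)(x-x_0)^iy^j$. Choose $x_0$ in a small fixed closed interval about $0$ to minimize
\[
\lambda=\max_{i+j<4}|F_{ij}(x_0)|^{1/(4-i-j)} .
\]
Then $\lambda\to0$ and $x_0\to0$. Also $\lambda\ge\eps^{3/2}$ by \eqref{normal}. Put
\[
\hat F(X,Y)=\lambda^{-4}F(x_0+\lambda X,\lambda Y).
\]
This sequence converges to a nonnegative quartic $\bar F$ with leading form $F_0$. The quartic $\bar F$ has no real point of multiplicity four. Such a point would have the form $(X_*,0)$, since there is no $Y^3$ term, and then $x_0+\lambda X_*$ would give a smaller value of $\lambda$. So all real zeros of $\bar F$ have multiplicity two.

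By Hilbert's theorem, $\bar F=\sum g_j^2$ with $\deg g_j\le2$. If $\bar F$ has infinitely many real zeros, then the $g_j$ have a common factor with infinitely many real zeros. The zero set is bounded, so
\begin{equation}\label{ellipse}
\bar F=u_0^2,\quad\text{where } u_0=Y^2+s_0(X)\text{ defines a real ellipse.}
\end{equation}
We treat this possibility in Section~\ref{sub:B}.

Suppose that $\bar F$ has finitely many real zeros. At each of them, apply \eqref{double} to $\hat F$ in suitable affine coordinates. The limiting linear conditions define a real finite scheme $Z$ in the affine plane. Each $g_j$ vanishes on $Z$, because $g_j^2\le\bar F$.

If $Z\ne\emptyset$, the $g_j$ have no common factor. Indeed, a linear factor would give a line of zeros, and a quadratic factor would give a point of multiplicity four. So $Z$ lies in a complete intersection of two conics. Either $Z$ equals that intersection, or it has length at most three and is not a collinear scheme of length three. In both cases $Z$ imposes independent conditions on conics and is cut out by conics in the projective plane.

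Hence there are two real conics through $Z$ with coprime leading forms. This is also true if $Z=\emptyset$. By independence, they are limits of conics $\hat q_1,\hat q_2$ that satisfy the conditions attached to $\hat F$. Then $\hat q_1^2+\hat q_2^2\le C\hat F$ near the zeros of $\bar F$, and hence on any fixed disc. The inequality extends to the disc of radius $r/\lambda$, for a small fixed $r$, because $\hat F\ge(X^2+Y^2)^2/C$ on the remaining annulus. Lemma~\ref{lem:division} now applies to $q_i=\lambda^2\hat q_i((x-x_0)/\lambda,y/\lambda)$.

\subsection{The case of a double conic}\label{sub:B}

The idea is to write $F$ as a sum of squares modulo a nearby conic, and to choose that conic by a fixed point argument. We use Kakutani's theorem \cite{Kak}: a correspondence from a compact convex subset of $\R^m$ to itself, with closed graph and nonempty convex values, has a fixed point.

\begin{lemma}\label{lem:conic}
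Let $u_0=y^2+s_0(x)$ define a parabola, a real ellipse, or two real crossing lines. Let $r,R_1>0$. There are $\kappa,C>0$ such that for every $F\in\mM$ with $\|F-u_0^2\|\le\kappa$ and every $|x_1|\le R_1$,
\begin{equation}\label{conicid}
F=\sigma+u^2+uR,\qquad u=y^2+s(x).
\end{equation}
Here $\deg s\le2$ and $\|s-s_0\|\le r$. The polynomial $\sigma$ is a sum of squares of cubics of $y$-degree at most one. The polynomial $R\in\R[x]$ has degree at most four and is divisible by $(x-x_1)^3$. Both have norm at most $C$. For an ellipse, we can also require $\|R\|\le C(\|F_5\|+\|F_6\|)$.
\end{lemma}

\begin{proof}
We may decrease $r$. For $s$ in the ball of radius $r$ about $s_0$, let $\mathcal S(s)$ be the convex set of sums of squares $\sigma$ of the stated kind with $\sigma\equiv F\pmod u$.

The cubics of $y$-degree at most one form a space of dimension seven. They are determined by their values at seven suitable smooth real points of $u_0=0$. These points move continuously with $s$, and on $u=0$ we have $\sigma=F=(s-s_0)^2+(F-u_0^2)$. Hence
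\[
\|\sigma\|\le C(r^2+\kappa)\qquad\text{for all }\sigma\in\mathcal S(s).
\]
If the conic $u=0$ is smooth, a quadratic parametrization turns $F$ into a nonnegative binary form of degree twelve. This is a sum of two squares of binary sextics. They are restrictions of cubics, which we reduce modulo $u$. So $\mathcal S(s)\ne\emptyset$. The graph of $\mathcal S$ is closed, so the same holds for singular conics by taking limits.

Let $\tau(x)$ be the coefficient of $y^2$ in $\sigma$. Dividing $F-\sigma$ by $u$ gives \eqref{conicid} with $R=a-\tau-2s$. Assign to $s$ the set of quadratic Taylor polynomials at $x_1$ of $(a-\tau)/2$, for $\sigma\in\mathcal S(s)$. They lie within $C(r^2+\kappa)$ of $s_0$. This is at most $r$ if first $r$ and then $\kappa$ is small. At a fixed point, $(x-x_1)^3$ divides $R$.

For an ellipse, put $\mu=\|F_5\|+\|F_6\|$. We impose the extra convex condition that the coefficients of $x^3$ and $x^4$ in $\tau$ have modulus at most $C\mu$. At a fixed point this gives $\|R\|\le C\mu$. We must check that $\mathcal S(s)$ stays nonempty.

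On $u=0$, $F$ is a nonnegative trigonometric polynomial $h$ of degree at most six. Its Fourier coefficients of orders five and six are $O(\mu)$. Choose a trigonometric polynomial $h'$ of degree at most four, with $0\le h'\le h$, whose mean is as large as possible. Then $h''=h-h'$ is zero or has at least ten zeros, counted with multiplicity. Otherwise we could add to $h'$ a small nonnegative polynomial of degree at most four having the zeros of $h''$.

A nonzero trigonometric polynomial of degree at most four has at most eight zeros. By compactness, $\|h''\|_\infty\le C\mu$. By the Fej\'er--Riesz theorem, $h'$ is the restriction of a sum of squares of quadratics, and $h''$ is the restriction of a sum of squares of cubics. Reduce these modulo $u$. The first sum contributes only terms of degree at most two to $\tau$, and the second has norm $O(\mu)$.
\end{proof}

In case (B), replace $F$ by $r^{-4}F(r^\omega x,ry)$ with a small fixed $r$. Then Lemma~\ref{lem:conic} applies with $x_1=0$. The identity $F+R^2/4=\sigma+(u+R/2)^2$ gives a local certificate, since $R^2\le Cx^6$ for $|x|\le1$.

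Now consider \eqref{ellipse}. Evaluating \eqref{normal} at a real point of the ellipse gives $|x_0|=o(\lambda^{2/3})$. We also have $\eps\le\lambda^{2/3}$. So $X=(x-x_0)/\lambda$ is $o(\lambda^{-1/2})$ on the interval $|x|\le\eps^{9/10}$.

Fix $R_0\ge1$ such that $s(X)\ge X^2/C$ for $|X|\ge R_0$ and all quadratics $s$ near $s_0$. Put $x_1=0$ if $|x_0|\le2R_0\lambda$, and $x_1=x_0$ otherwise. Then $X_1=(x_1-x_0)/\lambda$ is bounded, and
\begin{equation}\label{center}
|x-x_1|\le|x|\qquad\text{whenever }|X|\le R_0 .
\end{equation}
Apply Lemma~\ref{lem:conic} to $\hat F$ at $X_1$. Since $\|\hat F_5\|+\|\hat F_6\|=O(\lambda)$, we get
\[
R^2\le C\lambda^2(X-X_1)^6(1+X^2).
\]
Put $\vartheta=C_1\lambda^2(X-X_1)^6$, with $C_1$ large and fixed. Then \eqref{conicid} can be rewritten as
\[
\hat F=\sigma+\tfrac12(u+R)^2+\tfrac12(Y^2+s-\vartheta)^2+\vartheta Y^2+\tfrac12\big[\vartheta(2s-\vartheta)-R^2\big].
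\]
For $R_0\le|X|=o(\lambda^{-1/2})$ we have $\vartheta\le s$ and $\vartheta s\ge R^2$, so the bracket is nonnegative. For $|X|\le R_0$ it is at least $-C\lambda^2(X-X_1)^6$. After multiplication by $\lambda^4$ this is at least $-Cx^6$, by \eqref{center}. In the variables $x,y$, all coefficients are bounded by a power of $1/\lambda\le\eps^{-3/2}$. So we have a local certificate, and case (A) is complete.

\subsection{The case of one double line}

In case (C), substitute $y+\alpha x$ for $y$ and scale $x$ by a constant. We get
\[
F_0=y^2(y^2+2\beta xy+x^2),\qquad|\beta|<1,
\]
and $F-y^4-2\beta xy^3$ has $y$-degree at most two. After a fixed rescaling $r^{-4}F(rx,ry)$, we may assume that $F$ is as close to $F_0$ as we wish. We will construct a certificate on a fixed interval, so these substitutions are harmless.

This time we use conics that are linear in $y$. Let $g=g_0+g_1x+g_2x^2+g_3y$ range over a small ball $\|g\|\le r_0$, and put
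\[
u=xy+g=\ell(x)y+p(x),\qquad\ell=x+g_3 .
\]
Let $V=\operatorname{span}(1,x,x^2,x^3,y)$. Let $\mathcal S(g)$ be the set of polynomials $u'$ such that
\begin{equation}\label{lineid}
F=(y^2+\beta xy+s(x))^2+\sigma+uu'
\end{equation}
for some $s$ of degree at most three and some sum of squares $\sigma$ of elements of $V$. Such a $u'$ has degree at most four and $y$-degree at most one.

The set $\mathcal S(g)$ is convex. Indeed, a convex combination of two squares of the first kind is a square of that kind plus the square of a cubic in $x$. Elements of $V+\R y^2$ are determined by their values at six suitable smooth real points of $xy=0$. Evaluating \eqref{lineid} at nearby points of $u=0$, where $xy=-g$, bounds $s$, $\sigma$ and $u'$ uniformly. So the graph of $\mathcal S$ is compact.

To show that $\mathcal S(g)\ne\emptyset$, we may therefore assume that $p(-g_3)\ne0$. On $u=0$ we have $y=-p/\ell$. So $F$ becomes a nonnegative Laurent polynomial in $\ell$ with exponents in $[-4,6]$. It is a sum of squares of Laurent polynomials with exponents in $[-2,3]$, and these are exactly the restrictions of $V+\R y^2$. Thus $F$ is congruent modulo $u$ to a sum of squares from $V+\R y^2$.

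The leading coefficient in $y$ of a multiple of $u$ is divisible by $\ell$. So this sum of squares has $y^4$-coefficient $1$. After an orthogonal transformation it equals $A^2+\sigma$ with $A\in y^2+V$. The same divisibility, applied to the $y^3$-coefficient, shows that $A$ has $y$-coefficient $-\beta g_3$. Replacing $A$ by $A+\beta u$ gives \eqref{lineid}.

Each $u'\in\mathcal S(g)$ can be written uniquely as
\[
u'=m(x)u+g'+x^3R(x),\qquad g'\in\operatorname{span}(1,x,x^2,y).
\]
The terms depend linearly on $u'$ and continuously on $g$. Let $\Psi(g)$ be the set of resulting $g'$, and let $\Pi$ be the nearest point projection onto the ball. Apply Kakutani's theorem to $(g,g')\mapsto\{\Pi(g+g')\}\times\Psi(g)$. We obtain a solution of \eqref{lineid} with
\begin{equation}\label{outward}
g'=\mu g,\qquad\mu\ge0,\qquad\mu=0\ \text{ if }\|g\|<r_0 .
\end{equation}

We examine such solutions for $F=F_0$. The conic has a real branch $y=-g_2x+O(1)$ as $x\to\infty$, and on it $F_0=O(x^4)$. So neither $s$ nor the polynomials squared in $\sigma$ have cubic terms. Hence $\deg u'\le2$, which means that $m$ is constant and $R=0$. Let $s_2$ be the coefficient of $x^2$ in $s$. The same branch gives $(g_2^2-\beta g_2+s_2)^2\le F_0(1,-g_2)$, so $s_2=O(r_0)$. Comparing coefficients of $x^2y^2$, we find
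\[
m=1-\beta^2-2s_2\ge(1-\beta^2)/2
\]
for small $r_0$. On the axes $u=g$, so \eqref{lineid} gives $F_0\ge(m+\mu)g^2$ there. Since $F_0(x,0)=0$ and $F_0(0,y)=y^4$, this forces $g=0$.

By compactness, if $F$ is close enough to $F_0$, every solution satisfying \eqref{outward} has $\|g\|<r_0$ and $m(0)\ge(1-\beta^2)/4$. In particular $g'=0$, and
\[
F+Cx^6=(y^2+\beta xy+s)^2+\sigma+\big[m(x)u^2+R(x)\,ux^3+Cx^6\big].
\]
For large $C$ and $x$ in a fixed interval about $0$, the bracket is a positive semidefinite quadratic form in $(u,x^3)$. This is a local certificate. Proposition~\ref{pro:monic} and Theorem~\ref{thm:sextic} are proved. \qed

\section{The nearest cp-approximation}\label{sc:approx}

We first transfer Theorem~\ref{thm:sextic} to the sphere.

\begin{theorem}\label{thm:sphere}
There is an absolute constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For every nonnegative $f\in C^6(\Sp)$ and $r\ge1$, there is $\sigma\in\Sigma_r$ with
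\[
\|f-\sigma\|_\infty\le Cr^{-6}\|f\|_{C^6}.
\]
\item[(ii)] If $f\in\mP_k$, $k\ge1$ and $r\ge Ck$, then
\[
f-\min_{\Sp}f+C(k/r)^6\|f\|_\infty\in\Sigma_r .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assume $\|f\|_{C^6}=1$. We may assume $r\ge2K$, since otherwise $\sigma=0$ works. For $p\in\Sp$, let $v=v(z)\in p^\perp$ be the orthogonal projection of $z$. It is a coordinate near $p$. Let $T_p(v)$ be the Taylor polynomial of degree five of $f$ in this coordinate. Then
\[
|f(z)-T_p(v(z))|\le C\theta^6\quad(z\in\Sp),\qquad T_p(v)+C|v|^6\ge0\quad(v\in p^\perp).
\]
The second inequality follows from Taylor's theorem for $|v|\le1/2$, and from the size of the coefficients otherwise.

In the variable $rv$, the sextic part of $T_p+C|v|^6$ has norm $O(r^{-6})$. By Theorem~\ref{thm:sextic},
\[
s_p(z)=T_p(v)+C|v|^6+C'r^{-6}(1+r^2|v|^2)^K
\]
lies in $\Sigma_K$. Moreover, $|s_p(z)-f(z)|\le Cr^{-6}(1+r\theta)^{2K}$. Take $\psi$ as in \eqref{kernel}, with $s=r-K$ and $N=2K$. Then
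\[
\sigma(z)=\int\psi(p\cdot z)^2s_p(z)\,dp
\]
lies in $\Sigma_r$ and satisfies the bound.

(ii) Apply (i) to $f-\min f$ at level $\lfloor c_0r/2\rfloor$. The error $f-\min f-\sigma$ has degree at most $c_0r$. By Bernstein's inequality, its norm is at most $C(k/r)^6\|f\|_\infty$. Now use Lemma~\ref{lem:sup}.
\end{proof}

An even function in $\Sigma_r$ is the restriction of an SOS form of degree $2r$. So (ii) gives the following bound for Hilbert's seventeenth problem. If $f$ is a positive definite ternary form of degree $2k$, then $|z|^{2(r-k)}f$ is SOS as soon as
\[
r\ge Ck\,\big(\max\nolimits_\Sp f/\min\nolimits_\Sp f\big)^{1/6}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for $1\le k\le d$.
\begin{itemize}
\item[(i)] For every $\mA\in\mK_d$, there is a CP tensor $\mathcal X\in\mathrm S^k(\R^3)$ with
\[
\|\mA^{(k)}-\mathcal X\|_1\le C\,\frac{k^3}{d^6}\,\|\mA\|_1 .
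\]
\item[(ii)] For every symmetric PPT state $\rho$ of $d$ qubits, there is a probability measure $\mu$ on $\Sp$ such that, in trace norm,
\[
\Big\|\rho^{(k)}-\int\pi(z)^{\otimes k}\,d\mu(z)\Big\|_1\le C\,\frac{k^3}{d^6}.
\]
\end{itemize}
For $k=d$, the factor $k^3/d^6$ equals $d^{-3}$.
\end{theorem}

\begin{proof}
Normalize $\|\mA\|_1=1$, and let $L$ be $L_\mA$ or $L_\rho$. It is a pseudo-expectation of degree $D\in\{2d,d\}$. In (i) we look for $\mathcal X$ in the convex hull of the tensors $(z_1^2,z_2^2,z_3^2)^{\otimes k}$, $z\in\Sp$. By the minimax theorem, the least possible distance in either case is the maximum of $\min f-L(f)$ over the corresponding test functions $f$ of order $k$. That distance is at most $2$, so we may assume that $d$ is large.

Put $m=\lfloor c_0\lfloor D/2\rfloor\rfloor$. Expand $f=\sum_{\ell\le D}Y_\ell$ in spherical harmonics, and let $f''=\sum_{\ell>m}Y_\ell$. Applying the Laplacian five times and using Lemma~\ref{lem:test} gives $\|Y_\ell\|_{L^2}\le Ck^5\ell^{-10}$. Lemma~\ref{lem:harm} applies to $L$ and to point evaluations. Hence
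\[
|L(f'')|+\|f''\|_\infty\le Ck^5d^{-8}\le Ck^3d^{-6}.
\]
By Theorem~\ref{thm:sphere}(i) and Lemma~\ref{lem:test}, there is $\sigma\in\Sigma_{\lfloor m/2\rfloor}$ within $Ck^3d^{-6}$ of $f-\min f$. So $g=f-f''-\min f-\sigma$ lies in $\mP_m$, and $\|g\|_\infty\le Ck^3d^{-6}$. By Lemma~\ref{lem:sup}, $L(g)\ge-2\|g\|_\infty$. Therefore
\[
L(f)-\min f=L(\sigma)+L(g)+L(f'')\ge-Ck^3d^{-6}.\qedhere
\]
\end{proof}

For an arbitrary $\mathcal T\in\mathrm S^d(\R^3)$, consider the semidefinite program
\[
\min\ \|\mathcal T-\mA\|_1\quad\text{subject to }\eqref{LMI}.
\]
It is the ternary, $\ell_1$ version of the program in \cite[\S4]{FNZ}. An optimizer has $\|\mA\|_1\le2\|\mathcal T\|_1$. So the optimal value underestimates the distance from $\mathcal T$ to the CP cone by at most $Cd^{-3}\|\mathcal T\|_1$.

\section{Examples}\label{sc:ex}

We show that the rates above cannot be improved. The examples use the Motzkin polynomial, which is nonnegative but not SOS, and its rescalings:
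\[
P(x,y)=x^4y^2+x^2y^4-3x^2y^2+1,\qquad P_\tau(x,y)=\tau^6P(x/\tau,y/\tau).
\]

\begin{lemma}\label{lem:lower}
For each $C_0$ there is $\eta\in(0,1)$ with the following property. Let $1\le\Lambda\le d$ and $p\in\Sp$. Let $h:\Sp\to\R^2$ be smooth, with
\[
h(p)=0,\qquad\|h\|_{C^j}\le C_0\Lambda^j\ \ (j=1,2),\qquad\|Dh(p)^{-1}\|\le C_0/\Lambda .
\]
If $\tau=\eta\Lambda/d$, then $P_\tau(h)+\eta\tau^6\notin\Sigma_d$.
\end{lemma}

\begin{proof}
Suppose that $\eta^6(P(h/\tau)+\eta)=|G|^2$, where $G$ is a vector of elements of $\mP_d$. Constants below depend only on $C_0$. We have $|G(z)|\le C(1+d\theta)^3$. So $\phi_d(p\cdot z)^2G(z)$ is bounded by $C$, and it has degree at most $3d$. Bernstein's inequality applies to each of its scalar projections. Dividing by $\phi_d^2$, we see that the fourth derivatives of $G$ are at most $Cd^4$ where $\theta\le1/(d+1)$.

Write the coordinate $v\in p^\perp$ as $\eta w/d$, with $|w|\le1$. As a function of $w$, the vector $\eta^{-3}G$ has fourth derivatives $O(\eta)$. Also $h/\tau=Jw+O(\eta)$, where $J=Dh(p)/\Lambda$. So the cubic Taylor polynomial $T$ of $\eta^{-3}G$ satisfies
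\[
|T(w)|^2=P(Jw)+O(\eta)\qquad(|w|\le1).
\]
The matrices $J$ lie in a compact set of invertible matrices. The polynomials $P(Jw)$ therefore have positive distance from the closed cone of sums of squares of cubics. This is a contradiction for small $\eta$.
\end{proof}

\begin{example}\label{ex:form}
Take $h=(z_1,z_2)$, $p=(0,0,1)$, $\Lambda=1$ and $d=r$. Then $f=P_\tau(z_1,z_2)$ is the restriction of a nonnegative ternary form of degree six, or of any larger even degree. It has $\|f\|_\infty\le6$, and $f+\eta^7r^{-6}\notin\Sigma_r$. So the exponent in Theorem~\ref{thm:sphere}(ii) is optimal. The exponent in (i) is then optimal too, by Lemma~\ref{lem:sup}.
\end{example}

\begin{example}\label{ex:tensor}
Let $6\le k\le d$. Put $b=\lfloor k/6\rfloor$, $\Lambda=\sqrt b$, $t=1/\Lambda$ and $p=(1,1,1)/\sqrt3$. Let $u(x)=(1-x+xe^{it})^b$, and let $\xi$ be the complex number of modulus one with $\xi u(1/3)>0$. Define
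\[
h_j(z)=\operatorname{Im}\big(\xi\,u(z_j^2)\big)\qquad(j=1,2).
\]
These are test functions of order $b$, since $u(z_j^2)$ comes from a tensor power of a vector with entries $1$ and $e^{it}$. They vanish at $p$. At $x=1/3$ we have
\[
|u|^2\ge(1-2t^2/9)^b\ge7/9,\qquad\operatorname{Im}(u'/u)\ge b\sin t\ge\Lambda\sin1 .
\]
The functions $z_1^2,z_2^2$ are coordinates near $p$. Together with Lemma~\ref{lem:test}, this shows that Lemma~\ref{lem:lower} applies with an absolute $C_0$.

Products of test functions are test functions, and their orders add. So $P_\tau(h)=f_\mB\ge0$ for a tensor $\mB$ of order $k$ with entries in $[-6,6]$. The form of degree $2d$ that restricts to $f_\mB+\eta\tau^6$ is not SOS. Separate it from the SOS cone by a linear functional, and average that functional over sign changes of the variables. This gives $\mA\in\mK_d$ with $\|\mA\|_1=1$ and $\langle\mB,\mA^{(k)}\rangle<-\eta\tau^6$. Since $\langle\mB,\mathcal X\rangle\ge0$ for every CP tensor $\mathcal X$,
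\[
\|\mA^{(k)}-\mathcal X\|_1\ge\frac{\eta\tau^6}{6}\ge\frac{\eta^7}{6\cdot12^3}\cdot\frac{k^3}{d^6}.
\]
\end{example}

\begin{example}\label{ex:qubit}
With the same $b,\Lambda,t$, take
\[
h_j(z)=\operatorname{Im}(\cos t+iz_j\sin t)^b\qquad(j=1,2).
\]
These are test functions of order $b$, coming from the unitaries $(e^{it\sigma_j})^{\otimes b}$. They vanish at $(0,0,1)$, where $\partial h_j/\partial z_j=b\sin t\cos^{b-1}t\ge\frac12\Lambda\sin1$. As before, $P_\tau(h)=f_M\ge0$, where $M$ acts on $k$ qubits and has norm at most $6$.

Suppose that $L_\rho(f_M)\ge-\eta\tau^6$ for all symmetric PPT states $\rho$ of $d$ qubits. By duality, $f_M+\eta\tau^6$ is then a limit of sums of terms $|g|^2$, with $g$ of total degree $d$ in $(v,\bar v)$. Substitute $v=(w_1,w_2+iw_3)$, with $w\in\Sp$. The result lies in $\Sigma_d$. The induced map $w\mapsto z$ is a local diffeomorphism at $(1,0,0)$ and sends this point to $(0,0,1)$. So this contradicts Lemma~\ref{lem:lower}, applied to $h(z(w))$.

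Hence some symmetric PPT state has $\tr(M\rho^{(k)})<-\eta\tau^6$. Its marginal $\rho^{(k)}$ is at trace distance at least $k^3/(Cd^6)$ from every separable symmetric state.
\end{example}

\section{Conclusion}\label{sc:con}

The matrix inequalities that characterize CP binary tensors characterize CP ternary tensors up to a relative error of order exactly $d^{-3}$. The same order governs PPT entanglement of symmetric qubit states, and the SOS hierarchy on the two-dimensional sphere has exact order $r^{-6}$. All of this comes from the stability of Hilbert's theorem under sextic perturbations. Theorem~\ref{thm:sextic} has no analogue in three variables, where nonnegative quartics need not be SOS.

Two questions remain. Our proof uses compactness and gives no values for $C$ and $K$ in Theorem~\ref{thm:sextic}, and it would be useful to know the least admissible $K$. We have also worked with the $\ell_1$ and trace norms. We have not determined the corresponding rate for the Hilbert--Schmidt norm used in \cite{FNZ}.

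\end{document}
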